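# Minimax Local Uniform OPE at Every Radius in Time-Homogeneous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniform offline policy evaluation (OPE) over all policies whose empirical values are within $\rho$ of the empirical optimum, in a stationary MDP with $S$ states and horizon $H$. Let $m=nd_m$, where $n$ is the number of episodes and $d_m$ is the smallest state-action occupancy. Yin and Wang (2021) bounded the plug-in error by $\tilde O(H/\sqrt m+H^{2.5}\sqrt S/m)$ when $\rho\le\sqrt{H/S}$ and $m=\tilde\Omega(H)$. We show that, for every radius and every $m$ above a logarithmic threshold, the minimax error is
$$\tilde\Theta\Big(\min\Big\{H,\ \frac H{\sqrt m}+\rho\min\Big\{H,\sqrt{\frac Sm}+\frac Sm\Big\}\Big\}\Big).$$
The lower bound applies to all estimators. The upper bound is attained by a plug-in model that keeps equally many transitions from each state-action pair. For the original estimator, which pools all transitions, we obtain the same dependence on $\rho$ and reduce the higher-order term to $\tilde O(H^2/m)$. That estimator needs some higher-order term: its error can be $\Omega(H)$ when $m\asymp H^{1/5}$ and $\rho=0$.

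## 1 Introduction

In offline reinforcement learning (RL), one dataset is often used both to choose a policy and to assess it. A guarantee for a fixed policy does not cover this use. Uniform OPE (Yin, Bai and Wang, 2021) asks for accuracy over a whole class of policies at once.

A natural class is the *local* one: the policies that are $\rho$-optimal in the empirical MDP. Its radius $\rho$ measures how far a practitioner may depart from the empirical optimum, for instance to stop a planner early or to meet a side constraint. Yin and Wang (2021) analyzed small radii, and showed that the global class costs an extra factor $S$ in sample complexity. The range in between was not determined. They also left open whether a factor $\sqrt{HS}$ can be removed from their higher-order term. This leads to our question:

> *What is the statistical price of the radius, and from what sample size on does the plug-in estimator pay only that price?*

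### 1.1 Related works

**Offline RL with stationary transitions.** The closest result is Theorem 4.1 of Yin and Wang (2021), quoted in the abstract. For the empirical optimal policy alone, Ren et al. (2021) prove a suboptimality bound that reads $\tilde O(H/\sqrt m+HS/m)$ in our scaling. They allow a broader class of rewards, and they conjecture that the factor $S$ can be removed. With a generative model, Cui and Yang (2020) lose a factor $\min\{H,S\}$ in sample complexity.

**Model-based methods with independent samples.** Agarwal, Kakade and Yang (2020) introduced absorbing MDPs to separate an empirical value function from one row of the model. Optimal rates over the full accuracy range are known for discounted and time-inhomogeneous MDPs (Li et al., 2020; Zurek and Chen, 2024, 2026). The discounted result of Zurek and Chen (2026) covers all policies within $1/((1-\gamma)N)$ of the empirical optimum, given $N$ samples per pair. Li et al. (2022) subsample trajectories to restore independence. Our balanced estimator is a simple instance of that idea.

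**Techniques.** We use the total-variance method of Azar, Munos and Kappen (2013), the exponential-utility recursion of Howard and Matheson (1972), and the dyadic stability decomposition of Bousquet, Klochkov and Zhivotovskiy (2020). Zhou et al. (2026) discretize the true optimal values using their monotonicity in time. Chen, Lu and Zhang (2026) use the fact that the total variance of a value difference is linear in its amplitude. Versions of both observations enter Appendix A.4.

### 1.2 Our contribution

**The minimax rate at every radius.** Theorems 3.1 and 4.1 match up to logarithms. For $m\ge S$, the largest radius that costs nothing is $H/\sqrt S$, which is $\sqrt H$ times the earlier one.

**A higher-order term free of $S$.** Theorem 4.2 removes the factor $\sqrt{HS}$ for the unmodified estimator on episodic data.

**A limit of pooling.** Theorem 5.1 shows that this estimator needs a burn-in polynomial in $H$. The conjecture of Ren et al. therefore fails when all transitions of the episodes are pooled.

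## 2 Problem setup

**Episodic stationary MDP.** An MDP $M=(\mathcal S,\mathcal A,P,r,H,d_1)$ has $S$ states, $A$ actions and a known reward $r(s,a)\in[0,1]$. Neither $P$ nor $r$ depends on time. We write $x=(s,a)$ for a pair, $P_x$ for its transition row, and $\mathrm{Var}_x$ for variance under $P_x$. Policies are Markov, and may be randomized and non-stationary. The values $V_h^\pi,Q_h^\pi,V_h^\star,Q_h^\star$ are defined as usual and vanish at $h=H+1$.

**Offline setting.** We observe $n$ independent episodes of an unknown policy $\mu$. Let $d_t^\mu$ be the law of the pair visited at time $t$, and let $d^\mu=\frac1H\sum_td_t^\mu$.

**Assumption 2.1.** $d^\mu(x)\ge d_m>0$ for every pair $x$.

For a failure probability $\delta\in(0,1)$, set
$$m=nd_m,\qquad \iota=\log(4nHSA/\delta),\qquad \psi(z)=\min\{H,\sqrt z+z\}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. The norm $\|\cdot\|$ is the maximum absolute value over all arguments, including time.

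### 2.1 Plug-in models and the local policy class

Let $n_x$ count the visits to $x$, and list its observed successors in order of episode and then time.

- The **pooled** model, used by Yin and Wang, takes $\widehat P_x$ to be the empirical law of the whole list.
- The **balanced** model uses only the first $N=\min_xn_x$ entries of each list.

A row with no samples is set to the uniform law. Neither model needs to know $\mu$ or $d_m$. Hats denote values computed with $\widehat P$.

**Definition 2.2.** For $\rho\in[0,H]$, let
$$\Pi_l(\rho)=\{\pi:\|\widehat V^\star-\widehat V^\pi\|\le\rho\},\qquad \mathrm{Err}(\rho)=\sup_{\pi\in\Pi_l(\rho)}\|\widehat Q^\pi-Q^\pi\|.$$

Yin and Wang write $\epsilon_{\rm opt}$ for $\rho$. The class $\Pi_l(H)$ contains every policy.

## 3 Statistical hardness for local uniform OPE

An estimator is any rule that maps the data to a family $(\widetilde Q_1^\pi)_\pi$.

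**Theorem 3.1 (minimax lower bound).** Let $S\ge5$, $A\ge3$, $H\ge4$, $d_m\le1/(3SA)$, $m\ge\log(100SA)$ and $\rho\in[0,H]$. Define $\Pi_l(\rho)$ from either model. For every estimator there is an instance $(\mu,M)$ with $\min_{t,x}d_t^\mu(x)\ge d_m$ on which, with probability at least $1/8$,
$$\sup_{\pi\in\Pi_l(\rho)}\|\widetilde Q_1^\pi-Q_1^\pi\|\gtrsim\min\Big\{H,\ \frac H{\sqrt m}+\rho\,\psi\Big(\frac Sm\Big)\Big\}.$$

At $\rho=H$, this extends the global lower bound of Yin and Wang from model-based methods to all estimators.

*Proof sketch.* One action leads to about $S$ states, and at each of them a policy may choose to lose $\rho$. When $m\gtrsim S$, evaluating all these choices requires estimating a distribution in total variation, which gives $\rho\sqrt{S/m}$. When $m\lesssim S$, a policy can take its losses only at successors that the data have not revealed. The empirical model charges it at most once, while the true model charges it about $\min\{H,S/m\}$ times. Appendix B has the full proof.

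## 4 Optimal local uniform OPE via plug-in models

### 4.1 Main results

**Theorem 4.1 (optimal rate at every radius).** For the balanced model and every $n$, with probability at least $1-\delta$, simultaneously for all $\rho\in[0,H]$,
$$\mathrm{Err}(\rho)\lesssim\frac{H\iota^2}{\sqrt m}+\rho\,\psi\Big(\frac{S\iota}m\Big).$$

Since $\mathrm{Err}(\rho)\le H$ always holds, this matches Theorem 3.1 up to logarithms. Equating the two terms gives the largest radius at which the error remains $\tilde O(H/\sqrt m)$:

| Sample size | Cost of the radius | Largest free radius |
|---|---|---|
| $m\ge S$ | $\rho\sqrt{S/m}$ | $H/\sqrt S$ |
| $S/H\le m\le S$ | $\rho S/m$ | $H\sqrt m/S$ |
| $m\le S/H$ | $\rho H$ | $1/\sqrt m$ |

The earlier radius $\sqrt{H/S}$ is the minimum of the last column, reached at $m=S/H$.

**Theorem 4.2 (the pooled model).** For the pooled model and every $n$, with probability at least $1-\delta$, simultaneously for all $\rho\in[0,H]$,
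$$\mathrm{Err}(\rho)\lesssim H\sqrt{\frac\iota m}+\rho\,\psi\Big(\frac{S\iota}m\Big)+\min\Big\{\frac{H^2\iota^2}m,\ H\sqrt{\frac\iota m}\,\psi\Big(\frac{S\iota}m\Big)\Big\}.$$

To compare with earlier bounds, note that $\psi(z)\le2\sqrt{Hz}$. For $\rho\le\sqrt{H/S}$, the theorem gives
$$\mathrm{Err}(\rho)=\tilde O\Big(\frac H{\sqrt m}+\frac{\min\{H^2,\ H^{1.5}\sqrt S,\ HS\}}m\Big).$$
The corresponding numerator is $H^{2.5}\sqrt S$ in Yin and Wang and $HS$ in Ren et al. The pooled model is minimax optimal up to logarithms, at every radius, once $m\ge\min\{S,H^2\}$.

**Corollary 4.3 (offline learning).** For either model, with probability at least $1-\delta$, every $\pi\in\Pi_l(\rho)$ satisfies
$$\|V^\star-V^\pi\|\le\rho+\mathrm{Err}(\rho)+O\big(H\sqrt{\iota/m}\big).$$

*Proof.* Write $V^\star-V^\pi=(V^\star-\widehat V^\star)+(\widehat V^\star-\widehat V^\pi)+(\widehat V^\pi-V^\pi)$ and apply Lemma A.1 to the first term. ∎

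### 4.2 Decoupling the model from its values

The gap $\widehat V^\star-\widehat V^\pi$ is a supermartingale under $(\widehat P,\pi)$ and is bounded by $\rho$. Its variance summed over an episode is therefore of order $\rho^2$ rather than $H\rho^2$, up to a correction that bounds itself. This gives the dependence on the radius.

It remains to control $(\widehat P-P)\widehat V^\star$, whose two factors use the same data. The rows of the pooled model are dependent, so there we leave out blocks of *episodes*. In the balanced model the rows are independent, and we make a whole *set* of pairs absorbing. The set consists of pairs with comparable occupancy, so they share the cost of covering their values. Appendix A has the full proofs.

## 5 Further discussion: pooling requires a burn-in

**Theorem 5.1.** For every sufficiently large $H$ divisible by $20$, there are an MDP with $A=3$ and $S\le H^4$, a Markov behavior policy, and $n=\mathrm{poly}(H)$ with $n\min_xd^\mu(x)\asymp H^{1/5}$, with the following property. There is a state $o$ with $d_1(o)\ge1/2$ such that, with probability tending to one as $H\to\infty$, every $\pi\in\Pi_l(0)$ of the pooled model satisfies
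$$\widehat V_1^\pi(o)-V_1^\pi(o)\ge H/20,\qquad V_1^\star(o)-V_1^\pi(o)\ge H/20.$$

On the same data, the balanced model has error $\tilde O(H^{0.9})$. The bound conjectured by Ren et al. would give that order for the pooled model too.

The failure comes from the visit counts. In the construction (Appendix C), the number of samples in one row reveals which successors appeared in another row. Dynamic programming turns this information into differences in value.

## 6 Conclusion and future works

We have determined the minimax rate of local uniform OPE up to logarithms. Two gaps remain.

**The burn-in of the pooled model.** In the worst case over $S$, the required $m$ lies between $H^{1/5}$ and $H^2$, up to logarithms. We do not know the correct exponent.

**Logarithmic factors.** Our upper bounds contain $\log n$, and the first term of Theorem 4.1 contains $\iota^2$. We do not claim that these factors are needed.

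# Appendix

## A Proofs of the upper bounds

Put $\varepsilon=H\sqrt{\iota/m}$. We may assume that $m/\iota$ exceeds a large constant, since otherwise the claims are trivial.

"With high probability" (whp) means with failure probability at most $e^{-C\iota}$, where $C$ can be any fixed constant at the expense of the hidden constants. This permits union bounds over $\mathrm{poly}(n,H,S,A)$ events.

### A.1 Concentration for episodic data

Fix a set $I$ of episodes. Generate these episodes by giving each pair $x$ an infinite i.i.d. sequence from $P_x$ and reading its next entry at each visit. The sequences are mutually independent, and independent of the episodes outside $I$.

For fixed $k$ and $v\in\mathbb R^S$, Bernstein's inequality shows that the first $k$ entries $s'_1,\dots,s'_k$ satisfy
$$\Big|\sum_{i\le k}\big(v(s_i')-P_xv\big)\Big|\le\sqrt{2kz\,\mathrm{Var}_x(v)}+z\|v\| \tag{1}$$
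with probability at least $1-2e^{-z}$. A union bound over $k\le nH$ makes (1) valid whp at the random sample size, with $z\asymp\iota$. The vector $v$ may depend on the episodes outside $I$.

Let $n_{I,x}$ count the visits to $x$ within $I$. It is a sum of $|I|$ independent variables in $[0,H]$. By the Chernoff bound, there is a constant $C_0\ge1$ such that, if $|I|d_m\ge C_0\iota/2$, then whp
$$\tfrac12|I|Hd^\mu(x)\le n_{I,x}\le2|I|Hd^\mu(x)\quad\text{for all }x. \tag{2}$$
In particular, each row of either model uses at least $Hm/2$ samples.

**Lemma A.1.** For either model, whp $\|\widehat V^\star-V^\star\|\lesssim\varepsilon$. The same holds for the pooled model of any fixed set of at least $n/3$ episodes.

*Proof.* For $\lambda\ne0$, define the deterministic sequence $U^\lambda_{H+1}=0$,
$$U_t^\lambda(s)=\max_a\big\{r(s,a)+\lambda^{-1}\log P_{s,a}e^{\lambda U_{t+1}^\lambda}\big\}.$$
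By backward induction, $U_t^\lambda(s)$ is the maximum over deterministic policies of $\lambda^{-1}\log\mathbb E e^{\lambda G}$, where $G\in[0,H]$ is the return from $(t,s)$. For $\lambda>0$, Hoeffding's lemma gives
$$U^\lambda\le V^\star+\lambda H^2/8,\qquad U^{-\lambda}\ge V^\star-\lambda H^2/8.$$

Markov's inequality for the exponential of the sum, with a union bound over sample sizes, gives whp
$$\widehat P_xU_t^\lambda\le\lambda^{-1}\log P_xe^{\lambda U_t^\lambda}+\frac{C\iota}{\lambda Hm}\quad\text{for all }x,t.$$
Backward induction yields $\widehat V^\star\le U^\lambda+C\iota/(\lambda m)$. The same argument with $-\lambda$ yields $\widehat V^\star\ge U^{-\lambda}-C\iota/(\lambda m)$. Take $\lambda=\sqrt{\iota/m}/H$. ∎

### A.2 The dependence on the radius

A *run* $\omega=(h,x,\pi)$ starts at pair $x$ at time $h$ and then follows $\pi$ in the true MDP. Its pairs are $x_t=(s_t,a_t)$, and $\mathbb E_\omega$ is expectation over the run with the data held fixed. Let $P^{\pi_t}$ be the state transition matrix under $\pi_t$.

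For a sequence $f=(f_t)$ of vectors in $\mathbb R^S$ with $f_{H+1}=0$, define the seminorms
$$\mathcal E_\omega(f)=\mathbb E_\omega\sum_{t=h}^H\big|(\widehat P-P)_{x_t}f_{t+1}\big|,\qquad \mathcal D_\omega(f)=\mathbb E_\omega\sum_{t=h+1}^H\big|f_t-P^{\pi_t}f_{t+1}\big|(s_t).$$
Let $\mathcal E$ and $\mathcal D$ be their suprema over runs. The seminorm $\mathcal D$ does not depend on the data. Unrolling the Bellman equations gives
$$|\widehat Q_h^\pi(x)-Q_h^\pi(x)|\le\mathcal E_\omega(\widehat V^\pi). \tag{3}$$

**Lemma A.2.**

(i) $\mathbb E_\omega\sum_{t=h}^H\mathrm{Var}_{x_t}(f_{t+1})\le2\|f\|\,\mathcal D_\omega(f)$.

(ii) If $f_t-P^{\pi_t}f_{t+1}\ge-|(\widehat P^{\pi_t}-P^{\pi_t})g_{t+1}|$ for all $t$, then $\mathcal D_\omega(f)\le\|f\|+2\mathcal E_\omega(g)$.

*Proof.* (i) The left side equals $\sum_{t>h}\mathbb E_\omega f_t(s_t)^2-\sum_{t\ge h}\mathbb E_\omega(P_{x_t}f_{t+1})^2$. Drop the term $t=h$ and apply Jensen's inequality over the action. This leaves at most
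$$\sum_{t>h}\mathbb E_\omega\big[f_t^2-(P^{\pi_t}f_{t+1})^2\big](s_t).$$
Now factor the difference of squares.

(ii) Without absolute values, the sum defining $\mathcal D_\omega(f)$ telescopes to $\mathbb E_\omega f_{h+1}(s_{h+1})\le\|f\|$. The negative parts of its terms contribute at most $\mathcal E_\omega(g)$ in total. Use $|y|=y+2y_-$. ∎

Part (ii) with $g=0$ gives $\mathcal D(V^\star)\le H$. By (1), part (i) and Cauchy–Schwarz, whp
$$\mathcal E(V^\star)\lesssim\sqrt{\frac\iota{Hm}\cdot H\cdot H^2}+\frac{H\iota}m\lesssim\varepsilon. \tag{4}$$

**Lemma A.3.** Whp, the following holds for all $f$, $\omega$ and $\alpha\ge\|f\|$. If $\mathcal D_\omega(f)\le\alpha+2\mathcal E_\omega(f)$, then $\mathcal E_\omega(f)\lesssim\alpha\,\psi(S\iota/m)$.

*Proof.* Apply (1) to the indicator of each state $s'$. Multiply by $|v(s')-P_xv|$, sum over $s'$, and use Cauchy–Schwarz. Simultaneously for all $v$ and $x$,
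$$|(\widehat P-P)_xv|\lesssim\sqrt{\frac{S\iota\,\mathrm{Var}_x(v)}{Hm}}+\frac{S\iota\|v\|}{Hm}.$$
Put $z=S\iota/m$ and $e=\mathcal E_\omega(f)$. Lemma A.2(i) gives $e\lesssim\sqrt{z\alpha(\alpha+2e)}+z\alpha$, so $e\lesssim\alpha(\sqrt z+z)$. Also, trivially, $e\le2H\alpha$. ∎

**Lemma A.4.** For either model, whp and for all $\rho$,
$$\mathrm{Err}(\rho)\lesssim\mathcal E(\widehat V^\star)+\rho\,\psi(S\iota/m), \tag{5}$$
$$\mathrm{Err}(\rho)\lesssim\varepsilon+(\rho+\varepsilon)\,\psi(S\iota/m). \tag{6}$$

*Proof.* Fix $\pi\in\Pi_l(\rho)$ and a run $\omega$ of $\pi$.

For (5), take $f=\widehat V^\star-\widehat V^\pi$. Then $\|f\|\le\rho$ and $f_t\ge\widehat P^{\pi_t}f_{t+1}$. Apply Lemma A.2(ii) with $g=f$, then Lemma A.3 with $\alpha=\rho$. Conclude by (3) and $\mathcal E_\omega(\widehat V^\pi)\le\mathcal E(\widehat V^\star)+\mathcal E_\omega(f)$.

For (6), take $f=V^\star-\widehat V^\pi$. Lemma A.1 gives $\|f\|\lesssim\rho+\varepsilon$, and the Bellman equations give
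$$f_t-P^{\pi_t}f_{t+1}\ge-(\widehat P^{\pi_t}-P^{\pi_t})\widehat V^\pi_{t+1}.$$
Hence $\mathcal D_\omega(f)\le\|f\|+2\mathcal E(V^\star)+2\mathcal E_\omega(f)$. By (4), Lemma A.3 applies with $\alpha\asymp\rho+\varepsilon$. Conclude by (3) and (4). ∎

### A.3 Proof of Theorem 4.2

Inequality (6) gives the second entry of the minimum. For the first entry, we may assume $m\ge C_1H\iota$, with $C_1$ a large constant chosen last. Otherwise $H^2\iota^2/m\gtrsim H$ and there is nothing to prove. Let
$$b=\max_{x,t}\big|(\widehat P-P)_x(\widehat V_t^\star-V_t^\star)\big|.$$
Since $\mathcal E(\widehat V^\star)\le\mathcal E(V^\star)+Hb$, it suffices by (4) and (5) to show that $b\lesssim H\iota^2/m$.

**Step 1: blocks of episodes.** Split $[n]$ repeatedly into nearly equal halves. Put $\zeta_j=2^{-j}$, and stop at the largest depth $J$ with $\zeta_Jm\ge C_0\iota$. Then $J\lesssim\iota$ and $\zeta_J\le2C_0\iota/m$. By (2), whp every block $I$ at depth $j\ge1$ satisfies
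$$n_{I,x}\asymp\zeta_jn_x,\qquad n_x-n_{I,x}\asymp n_x\gtrsim Hm.$$

Let $P^{-I}$ be the pooled model built without the episodes in $I$, and let $V^{-I}$ be its optimal value. For the root, set $V^{-[n]}=V^\star$. Define
$$\beta_j=\max_{I\text{ at depth }j}\|\widehat V^\star-V^{-I}\|.$$
By Lemma A.1, whp $\|V^{-I}-V^\star\|$, $\beta_j$ and $b$ are all $O(\varepsilon)$.

**Step 2: total variance in the empirical model.** Put $\Psi_t=2HV_t^\star-(V_t^\star)^2$, which takes values in $[0,H^2]$. For $x=(s,a)$ and $\bar v=P_xV^\star_{t+1}\le V_t^\star(s)$,
$$\Psi_t(s)-P_x\Psi_{t+1}=\mathrm{Var}_x(V_{t+1}^\star)+\big(V_t^\star(s)-\bar v\big)\big(2H-V_t^\star(s)-\bar v\big)\ge\mathrm{Var}_x(V_{t+1}^\star).$$
By (1) and $m\ge H\iota$, we have $|(\widehat P-P)_x\Psi_{t+1}|\lesssim H$. Moreover,
$$\mathrm{Var}_x(V^{-I}_{t+1})\lesssim\mathrm{Var}_x(V^\star_{t+1})+\varepsilon^2,\qquad \varepsilon^2\le H.$$
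Write $\widehat{\mathbb E}$ for expectation along trajectories of $\widehat P$. Telescoping $\Psi$ gives, for every policy and every start,
$$\widehat{\mathbb E}\sum_t\mathrm{Var}_{x_t}(V^{-I}_{t+1})\lesssim H^2. \tag{7}$$

**Step 3: stability.** Let $\Xi_{I,x}v$ be the sum of $v(s')-P_xv$ over the successors $s'$ of $x$ observed in $I$. Then
$$\widehat P_x-P_x^{-I}=\frac{\Xi_{I,x}-n_{I,x}(\widehat P-P)_x}{n_x-n_{I,x}}.$$
The sequence $V^{-I}$ is independent of the episodes in $I$, so (1) applies to it. Also, (1) gives $|(\widehat P-P)_xV^\star_{t+1}|\lesssim\sqrt{H\iota/m}$. At depth $j\ge1$ we obtain
$$\big|(\widehat P-P^{-I})_xV_{t+1}^{-I}\big|\lesssim\sqrt{\frac{\zeta_j\iota\,\mathrm{Var}_x(V_{t+1}^{-I})}{Hm}}+\frac\iota m+\zeta_j\Big(\sqrt{\frac{H\iota}m}+b+\beta_j\Big).$$

The optimality equations imply
$$|\widehat V_t^\star-V_t^{-I}|(s)\le\max_a\Big\{\big|(\widehat P-P^{-I})_{s,a}V_{t+1}^{-I}\big|+\widehat P_{s,a}|\widehat V_{t+1}^\star-V_{t+1}^{-I}|\Big\}.$$
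Unroll this inequality, and use (7), Cauchy–Schwarz and $\iota/m\le\zeta_j$:
$$\beta_j\lesssim\varepsilon\sqrt{\zeta_j}\,\big(1+\sqrt{H\zeta_j}\big)+H\zeta_j(b+\beta_j).$$
So there is a universal $c_0\in(0,1)$ such that
$$\beta_j\lesssim\varepsilon\sqrt{\zeta_j}+H\zeta_jb\qquad\text{whenever }H\zeta_j\le c_0. \tag{8}$$
Together with $b,\beta_j\lesssim\varepsilon$, this gives $\beta_j\lesssim\varepsilon\sqrt{H\zeta_j}$ at every depth $j\ge0$.

**Step 4: summing over the tree.** Let $I^+$ be the parent of $I$. Then
$$n_x(\widehat P-P)_x(\widehat V^\star_t-V^\star_t)=\sum_{j=1}^J\ \sum_{I\text{ at depth }j}\Xi_{I,x}\big(V_t^{-I}-V_t^{-I^+}\big)+\sum_{I\text{ at depth }J}\Xi_{I,x}\big(\widehat V_t^\star-V_t^{-I}\big).$$
The vector $V_t^{-I}-V_t^{-I^+}$ depends only on episodes outside $I$, and its norm is at most $\beta_j+\beta_{j-1}$. By (1), its term is $O(\varepsilon\sqrt{H\zeta_j}\sqrt{\iota\zeta_jn_x})$.

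There are $1/\zeta_j$ terms at depth $j$. After division by $n_x$, each depth contributes $O(\varepsilon\sqrt{H\iota/n_x})=O(H\iota/m)$, and the last sum contributes at most $2\beta_J$. Since $H\zeta_J\le2C_0/C_1$, inequality (8) applies at depth $J$ and gives
$$b\lesssim JH\iota/m+\varepsilon\sqrt{\zeta_J}+H\zeta_Jb.$$
For large $C_1$, the last term is absorbed on the left. Hence $b\lesssim H\iota^2/m$. ∎

### A.4 Proof of Theorem 4.1

Fix a deterministic $N\le nH$, and build $\widehat P$ from the first $N$ entries of each infinite sequence of Section A.1. Its rows are independent. We show that whp
$$\mathcal E(\widehat V^\star)\lesssim\iota^2\sqrt{H^3/N}+\iota^4H^2/N. \tag{9}$$
A union bound over $N$ then covers the balanced model, for which $N\ge Hm/2$. When $m\ge\iota^4$, the theorem follows from (5). When $m<\iota^4$, it is trivial.

**Step 1: absorbing a set of pairs.** Fix a nonempty set $B$ of pairs. Consider arrays $u=(u_t(x))_{t\in[H],x\in B}$ with entries in $[0,H]$ that are nonincreasing in $t$. Define $F^u_{H+1}=0$ and
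$$F_t^u(s)=\max_a\begin{cases}u_t(s,a),&(s,a)\in B,\\ r(s,a)+\widehat P_{s,a}F_{t+1}^u,&(s,a)\notin B.\end{cases}$$
This recursion uses no row in $B$. Backward induction gives $\|F^u\|\le2H$ and $\|F^u-F^{u'}\|\le\|u-u'\|$.

Because the model is stationary and $r\ge0$, the values $\widehat Q_t^\star$ are nonincreasing in $t$. Their restriction $\hat u$ to $B$ is therefore such an array, and $F^{\hat u}=\widehat V^\star$.

**Step 2: covering.** Fix $R\in\{2^iH:0\le i\le\lceil\log_2H\rceil\}$, and call $u$ *admissible* if $\mathcal D(F^u)\le R$.

For $0\le j\le J:=\lceil\log_2N\rceil$, partition the arrays into cells according to the integers $\lfloor2^ju_t(x)/H\rfloor$. These partitions are nested. A nonincreasing integer sequence is determined by how many of its entries reach each threshold. So level $j$ has at most $(H+1)^{2^j|B|}$ cells.

Choose an admissible representative in every cell that has one, using only the rows outside $B$. For admissible $u$, let $u^j$ be the representative of its level-$j$ cell. Put $f^0=F^{u^0}$ and $f^j=F^{u^j}-F^{u^{j-1}}$ for $j\ge1$. Then $f^j$ is determined by the level-$j$ cell, and
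$$\|f^j\|\le2^{1-j}H,\qquad\mathcal D(f^j)\le2R,\qquad\Big\|F^u-\sum_{j\le J}f^j\Big\|\le H/N. \tag{10}$$

**Step 3: sharing the union bound among rows.** Let $Z_x(f)$ be the least $z\ge0$ such that
$$|(\widehat P-P)_xf_{t+1}|\le\sqrt{2z\,\mathrm{Var}_x(f_{t+1})/N}+z\|f\|/N\quad\text{for all }t.$$
Condition on the rows outside $B$ and fix a cell. The variables $Z_x(f^j)$, $x\in B$, are then independent. By (1), $\mathbb P(Z_x>z)\le2He^{-z}$, so $\mathbb Ee^{Z_x/2}\le\sqrt{8H}$. Therefore
$$\mathbb P\Big(\sum_{x\in B}Z_x(f^j)>y\Big)\le(8H)^{|B|/2}e^{-y/2}.$$
There are at most $(SA)^k$ sets of size $k$. A union bound shows that whp, for all $B$, $R$, $j$ and all cells,
$$\sum_{x\in B}Z_x(f^j)\lesssim2^j|B|\iota. \tag{11}$$

**Step 4: grouping by occupancy.** We have $\mathcal D(\widehat V^\star)\le H^2$, and Lemma A.2(ii) gives $\mathcal D(\widehat V^\star)\le H+2\mathcal E(\widehat V^\star)$. Choose the smallest $R$ in the grid with $R\ge\mathcal D(\widehat V^\star)$. Then $\hat u$ is admissible for every $B$, and $R\le2H+4\mathcal E(\widehat V^\star)$.

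Fix a run $\omega$, and let $w(x)$ be its expected number of visits to $x$, so that $\sum_xw(x)\le H$. For $1\le\ell\le\lceil\log_2(NSA)\rceil$, set
$$B_\ell=\{x:2^{-\ell}H<w(x)\le2^{1-\ell}H\}.$$
The remaining pairs have total weight at most $H/N$. They contribute at most $H^2/N$ to $\mathcal E_\omega(\widehat V^\star)$.

Let $B=B_\ell$ be nonempty, with total weight $w(B)$. The weights in $B$ differ by at most a factor two, so (11) gives
$$\sum_{x\in B}w(x)Z_x(f^j)\lesssim2^j\iota\,w(B).$$
By Cauchy–Schwarz, Lemma A.2(i) and (10),
$$\mathbb E_\omega\sum_t\mathbf 1\{x_t\in B\}\big|(\widehat P-P)_{x_t}f^j_{t+1}\big|\lesssim\sqrt{\frac{2^j\iota\,w(B)}N\cdot2^{-j}HR}+\frac{H\iota\,w(B)}N.$$
The right side does not depend on $j$. The remainder in (10) contributes at most $2Hw(B)/N$.

Sum over the $O(\iota)$ values of $j$, and use Cauchy–Schwarz over the $O(\iota)$ values of $\ell$. Taking the supremum over $\omega$ gives
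$$\mathcal E(\widehat V^\star)\lesssim\iota^2\sqrt{H^2\big(H+\mathcal E(\widehat V^\star)\big)/N}+\iota^2H^2/N.$$
Solving this quadratic inequality proves (9). ∎

## B Proof of the minimax lower bound (Theorem 3.1)

It suffices to prove the bounds $H/\sqrt m$ and $\min\{H,\rho\,\psi(S/m)\}$ separately. We use Le Cam's two-point method for the first and Assouad's method for the second.

In both constructions $d_1$ is uniform. Let $\mathcal G$ be the event that every pair is visited. Its probability is at least $1-SAe^{-m}\ge0.99$. On $\mathcal G$, both models estimate deterministic rows exactly.

### B.1 The term $H/\sqrt m$

One state $g$ has reward $1$, and all others have reward $0$. Every pair is a self-loop, except that $(o,1)$ moves to $g$ with probability $p\le1/(2H)$ and otherwise stays at $o$.

The behavior policy is uniform away from $o$. At $o$ it plays action $1$ with probability $2Sd_m\le1/A$ and splits the rest evenly. The probability of being at $o$ stays in $[1/(2S),1/S]$. So coverage holds, and $d_t^\mu(o,1)\le2d_m$.

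On $\mathcal G$, the policy $\pi\equiv1$ lies in $\Pi_l(0)$. Its value is
$$Q_1^\pi(o,1)=\sum_{t=1}^H\big(1-(1-p)^{t-1}\big),$$
whose derivative in $p$ is at least $H(H-1)/4$.

Take $p_0=1/(4H)$ and $p_1=p_0(1+m^{-1/2})$. The two values differ by at least $(H-1)/(16\sqrt m)$. By the chain rule, the KL divergence between the two laws of the data is at most
$$2Hm\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac8{15}.$$
By Pinsker's inequality, on one of the two instances the estimator errs by at least half the separation with probability at least $0.24$. Intersecting with $\mathcal G$ proves the claim.

### B.2 The radius term

**The instances.** Let $k=\lfloor(S-3)/2\rfloor\asymp S$. The states are a hub $o$, two waiting states $w_1,w_2$, and $S-3$ leaves. Label $2k$ of the leaves by $(i,\sigma)\in[k]\times\{\pm1\}$.

Fix an integer $L\in[4,H]$ and $\gamma\in(0,1/2]$, both chosen below. Put $\ell=\min\{1,\rho/L\}$. The reward is $1-\ell$ at $w_2$ and $1$ elsewhere. For $\theta\in\{\pm1\}^k$, let $\nu_\theta(i,\sigma)=(1+\gamma\sigma\theta_i)/(2k)$. The transitions are:

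- The pair $(o,1)$ moves to a leaf drawn from $\nu_\theta$ with probability $1/L$, and otherwise stays.
- At a leaf, action $a\in\{1,2\}$ leads to $w_a$.
- At a waiting state, action $1$ stays and action $2$ leads to $o$.
- Every other pair jumps to a uniformly random state.

The behavior policy is uniform away from $o$. At $o$ and time $t$, it plays action $1$ with probability $d_m/\mathbb P_\mu(s_t=o)$ and splits the rest evenly.

By induction on $t$, every state has probability at least $1/(3S)$. Indeed, action $1$ at $o$ then has probability at most $1/A$, so a uniform jump has probability at least $1/3$ from every state. Coverage follows, with $d_t^\mu(o,1)=d_m$. All leaves have the same dynamics, so $\mu$ does not depend on $\theta$.

**The policies.** For a set $U$ of leaves, let $\pi_U$ play action $2$ at the leaves in $U$, and at the waiting states when $L$ divides $t$. Otherwise it plays action $1$. Then
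$$Q_1^{\pi_U}(o,1)=H-\ell\,T\,\nu_\theta(U),$$
where $T$ is the expected time spent in $\{w_1,w_2\}$. It depends on neither $U$ nor $\theta$.

In each complete block of times $jL+1,\dots,(j+1)L$, whatever the starting state, the expected waiting time is at least
$$\sum_{i=1}^{L-2}\big(1-(1-1/L)^i\big)\ge\sum_{i=1}^{L-2}\frac i{2L}\ge\frac{3L}{32}.$$
Complete blocks cover at least half the horizon, so $T\ge3H/64$.

**Reduction to estimating $\theta$.** Draw $\theta$ uniformly. For a data-dependent set $I\subseteq[k]$ and $v\in\{\pm1\}^I$, put $U_v=\{(i,v_i):i\in I\}$. Let $\hat v$ minimize $\widetilde Q_1^{\pi_{U_v}}(o,1)$, and let $X$ count the $i\in I$ with $\hat v_i\ne\theta_i$.

The true values at $v=\hat v$ and $v=\theta|_I$ differ by $\ell T\gamma X/k$. So the estimator errs by at least $\ell T\gamma X/(2k)$ on one of these two policies.

We show below that $\mathbb EX\ge k/4$, and that every $\pi_{U_v}$ lies in $\Pi_l(\rho)$ on $\mathcal G$. Since $X\le k$, the first fact gives $\mathbb P(X\ge k/8)\ge1/7$. For some $\theta$, the error is then $\gtrsim\ell H\gamma$ with probability at least $1/7-0.01\ge1/8$.

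**Case $m>k/2$.** Take $L=H$, $\gamma=\sqrt{k/(8m)}$ and $I=[k]$. All rewards lie in $[1-\rho/H,1]$, so every policy is in $\Pi_l(\rho)$.

If two values of $\theta$ differ in one coordinate, the KL divergence between the laws of the data is
$$Hm\cdot\frac\gamma{kH}\log\frac{1+\gamma}{1-\gamma}\le\frac{3m\gamma^2}k=\frac38.$$
By Pinsker's inequality, each coordinate of $\hat v$ is wrong with probability at least $1/4$. Finally, $\ell H\gamma\asymp\rho\sqrt{S/m}\asymp\rho\,\psi(S/m)$.

**Case $m\le k/2$.** Take $L=\max\{4,\lceil2Hm/k\rceil\}$ and $\gamma=1/2$. Let $I$ contain the indices $i$ for which neither leaf $(i,\pm1)$ was observed as a successor of $(o,1)$. Then $\mathbb E|I|\ge k-Hm/L\ge k/2$. The likelihood of the data does not involve $\theta|_I$, so $\mathbb EX=\mathbb E|I|/2\ge k/4$.

In the empirical model, $(o,1)$ never leads into $U_v$. On $\mathcal G$, the policy $\pi_{U_v}$ therefore spends at most $L$ steps at $w_2$ in that model, from any start. It loses at most $\ell L\le\rho$ against the largest possible return, so it lies in $\Pi_l(\rho)$. Finally,
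$$\ell H=\min\{H,\rho H/L\}\asymp\min\{H,\rho\,\psi(S/m)\}.\qquad∎$$

## C Proof that pooling requires a burn-in (Theorem 5.1)

We use rewards in $[-1,1]$. Replacing $r$ by $(1+r)/2$ at the end preserves optimal policies and halves all differences of values. Put
$$T=H/20,\qquad k=\lfloor H^{1/5}\rfloor,\qquad K=16H^2k,\qquad p=\frac1{(2k+1)T}.$$

### C.1 The MDP

Define the polynomial
$$\Phi(q)=\frac1{12}\Big(\sum_{j=0}^{T-1}(1-q)^j\Big)\Big[\frac1{(24k^2)^2}-\big((1-q)^T-(1-p)^T\big)^2\Big]=\sum_{j=0}^{3T-1}a_j(1-q)^j.$$
Its coefficients satisfy $|a_j|\le1/6$. For $q\in[0,1]$,
$$\Phi(p)\gtrsim\frac H{k^4},\qquad\Phi(q)\le0\ \text{ if }\ q\le\frac1{(2k+2)T}\ \text{ or }\ q\ge\frac1{2kT}. \tag{12}$$
The first claim follows from $(1-p)^T\ge1/2$. For the second, both thresholds are at distance at least $1/(12k^2T)$ from $p$. The function $(1-q)^T$ is decreasing, with slope at most $-T/2$ on $[0,1/(2T)]$.

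Let $\kappa$ be the mean of the $a_j$. Define $\phi(0)=0$ and
$$\phi(\tau)-\phi(\tau-1)=\kappa-a_{3T-\tau}\qquad(1\le\tau\le3T).$$
Then $\phi(3T)=0$, and we set $\phi(\tau)=0$ for larger $\tau$. Also let $\chi(\tau)=-\min\{\tau,|\tau-3T|\}$.

For $f\in\{\phi,\chi\}$, the *$f$-chain* is a path of $H$ states. At its $j$-th state, action $1$ pays $f(j)-f(j-1)$ and advances. The path ends in an absorbing state $\bot$.

The other states are a hub $o$ and, for each $i\in[K]$, the states in the table below. Each entry gives a reward and a successor.

| State | Action 1 | Action 2 |
|---|---|---|
| $o$ | $0$; a uniformly random leaf $l_i$ | |
| $l_i$ | $0$; $w_i$ | *retry*: $-1$; $o$ |
| $w_i$ | *wait*: $0$; $w_i$ | *commit*: $0$; $z_i$ with probability $1/4$, otherwise the $\chi$-chain |
| $z_i$ | *flip*: $\kappa$; $y_{i,1}$ with probability $p$ (a *success*), otherwise $z_i$ | |
| $y_{i,j}$, $j\le2T$ | $-1$; $y_{i,j+1}$, where $y_{i,2T+1}=z_i$ | *cash* (only for $j=1$): same as the first step of the $\phi$-chain |

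Every unlisted pair, including action $3$ everywhere, *quits*: it pays $-1$ and leads to $\bot$. Quitting gives the smallest possible return, so entering the $f$-chain with $\tau$ steps left is worth $f(\tau)$. For large $H$,
$$S=2+2H+K(2T+3)\le H^4.$$

### C.2 The behavior policy

Let $d_1$ be the equal mixture of the point mass at $o$ and the uniform law. Let $n=6SHk$.

- At time $1$, $\mu$ draws a uniform action. At $o$ and at each $z_i$, it replaces action $1$ by quitting.
- At time $2$, it quits, except that it plays action $1$ with some probability at $o$ and at each $z_i$. Episodes that do so are called *visitors* at $o$ and *residents* at $z_i$. The probabilities are chosen so that the expected numbers are $Hk$ visitors and $k$ residents for each $i$. This is possible because at least $Hk$ episodes are expected at each of these states.
- From time $3$ on, it plays action $1$ at $l_i$ and $y_{i,j}$. At $w_i$ it waits, and commits at time $T+1$. At $z_i$ it flips unless $t=2T+2$ or $t\ge4T+2$. In all other cases it quits.

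Without a success, a resident flips at times $2,\dots,2T+1$. A visitor that reaches $z_i$ flips at times $T+2,\dots,2T+1$. Call these totals, $2T$ and $T$, their *quotas*.

A first success at time $t$ brings the episode back to $z_i$ at time $t+2T+1>2T+2$. It then has exactly $2T+1-t$ flips left. So each episode completes its quota unless it has a second success, after which it flips no more.

Every pair other than the flips has at least $Hk$ expected visits, with equality for the retries. Each flip pair has at least $2kT(1-2Tp)\ge kT$ expected visits. Hence
$$k/20\le n\min_xd^\mu(x)\le k.$$

### C.3 A typical dataset

Let $\hat q_i$ be the empirical success probability at $z_i$. Let $\hat\lambda_i$ be the empirical probability that committing at $w_i$ leads to $z_i$. By Chernoff bounds, (1) and a union bound, the following hold with probability tending to one:

- every pair is visited at least $kT/2$ times;
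- every $z_i$ has between $1$ and $2k$ residents;
- there are at most $2Hk$ visitors;
- every $\hat\lambda_i$ lies in $[1/8,1/2]$.

For the flip pairs, the first item follows by counting the residents with no success.

**Unseen indices.** Call $i$ *unseen* if $l_i$ never follows $(o,1)$ in the data. Then only residents flip at $z_i$, say $J\le2k$ of them. With no success, $\hat q_i=0$. With one success, $\hat q_i=1/(2JT)$. With more, $\hat q_i\ge2/(2JT)\ge1/(2kT)$. By (12),
$$\Phi(\hat q_i)\le0\quad\text{for every unseen }i. \tag{13}$$

**Lucky indices.** Call $i$ *lucky* if $z_i$ has exactly $k$ residents, is reached by exactly one visitor, and has exactly one success. Then $\hat q_i=p$. We bound the three successive conditional probabilities.

1. The number of residents is binomial with mean and mode $k$. By Chebyshev's inequality, it equals $k$ with probability $\gtrsim k^{-1/2}$.
2. Given this, the number of visitors reaching $z_i$ is binomial with mean $Hk/(4K)\le1/2$. It equals one with probability at least $Hk/(8K)$.
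3. The quotas then total $1/p$, so there is exactly one success with probability $(1-p)^{1/p-1}\ge1/e$.

The number $Y$ of lucky indices therefore satisfies $\mathbb EY\gtrsim H\sqrt k$.

Deleting one episode changes $Y$ by at most one. It can do so only if that episode is a visitor, or a resident of a $z_i$ that some visitor reaches. The expected number of such episodes is at most $2Hk^2$. The Efron–Stein inequality gives $\mathrm{Var}(Y)\le2Hk^2$. By Chebyshev's inequality, $Y\gtrsim H\sqrt k$ with probability $1-O(k/H)$.

From now on we assume all these events.

### C.4 The empirical optimal policies

Write $W_\tau$ for the empirical optimal value with $\tau$ steps left. The Bellman operator is nonexpansive, so $\|W_{\tau+1}-W_\tau\|\le\|W_1\|\le1$.

**The value of $z_i$.** Let $u(\tau)$ be the empirical value of flipping until a success and then cashing. Then $u(0)=0$ and
$$u(\tau)=\kappa+\hat q_i\phi(\tau-1)+(1-\hat q_i)u(\tau-1).$$
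The rewards involved have magnitude at most $1/3$. So $|u(\tau)|,|\phi(\tau)|\le\tau/3\le T$ for $\tau\le3T$.

This strategy is optimal for $\tau\le3T$, by induction on $\tau$. Indeed, the return path from $y_{i,1}$ is worth $-\tau$ when $\tau\le2T$, and at most $-2T+T$ otherwise. In both cases this is at most $\phi(\tau)$.

For $\tau\le3T$, the recursion can be rewritten as
$$(u-\phi)(\tau)=a_{3T-\tau}+(1-\hat q_i)(u-\phi)(\tau-1).$$
Since $\phi(3T)=0$, it follows that $W_{3T}(z_i)=\Phi(\hat q_i)$.

**The value of $w_i$.** Waiting forever is worth $0$. Committing with $\tau+1$ steps left is worth
$$\hat\lambda_iW_\tau(z_i)+(1-\hat\lambda_i)\chi(\tau).$$
If $i$ is unseen, then (13) and the Lipschitz bound on $W$ give $W_\tau(z_i)\le-\chi(\tau)$. Committing is then worth at most $(1-2\hat\lambda_i)\chi(\tau)\le0$, so $W_\tau(w_i)=0$ for all $\tau$.

If $i$ is lucky, committing with $3T+1$ steps left gives $W_\tau(w_i)\ge\Phi(p)/8$ for all $\tau\ge3T+1$.

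**The value of the hub.** All leaves have nonnegative value, and each lucky leaf has empirical probability at least $1/(2Hk)$. For $\tau\ge3T+3$,
$$W_\tau(o)\ge\frac Y{2Hk}\cdot\frac{\Phi(p)}8\gtrsim\frac H{k^{4.5}}\ge H^{0.1}.$$
Thus $W_\tau(o)\ge2$ for large $H$. Every $\pi\in\Pi_l(0)$ must therefore play action $1$ at $o$. It must also retry at every unseen leaf when at least $3T+4$ steps remain.

**Their true value.** Run such a policy from $o$ in the true MDP. At most $2Hk$ of the $K$ leaves are seen. With probability at least $1-8T\cdot2Hk/K=19/20$, the first $8T$ leaves drawn are all unseen.

On that event, the policy collects $-8T$ in the first $16T$ steps and at most $4T$ afterwards. Hence
$$V_1^\pi(o)\le\tfrac{19}{20}(-4T)+\tfrac1{20}(20T)\le-H/10.$$
Both $\widehat V_1^\pi(o)$ and $V_1^\star(o)$ are nonnegative. Rescaling the rewards to $[0,1]$ gives the two gaps of $H/20$. ∎
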